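# The Degree Sets the Cost of Statistical Robustness Certification for Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many calls a black-box test needs to certify that the failure probability of a network is at most $p_c$. We consider networks whose logits are polynomials of fixed degree $d$ and are evaluated exactly. The noise is uniform on an $\ell_\infty$ or $\ell_2$ ball, or Gaussian with $d$ even. In the worst case over the input dimension, the optimal number of calls is $(\log 1/p_c)^{d+o(1)}$. Access to gradients lowers the exponent to $d-1$. The lower bound holds for all adaptive randomized procedures, so a cost of $O(\log 1/p_c)$ is impossible from function values already in degree two. The upper bound uses one batch of calls, is independent of the dimension, and needs no mixing assumption. It bounds calls only, not running time.

## 1 Introduction

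Tit, Furon and Rousset [2021] assess robustness to random corruptions with a test built on the Last Particle simulation. With a fixed number of particles and $t$ Markov steps per iteration, it calls the network $O(t\log 1/p_c)$ times. Its false positive rate, however, is guaranteed only as $t\to\infty$. We study the cost of obtaining the same guarantee with a finite budget.

**Certification** Let $f$ be the vector of logits, and let $c_o$ be the unique class predicted at $\mathbf x_o\in\mathbb R^n$. The score and the failure probability are

$$h(\mathbf x):=\max_{j\ne c_o}f_j(\mathbf x)-f_{c_o}(\mathbf x),\qquad p:=\pi_0(h>0).$$

After translation and scaling, $\mathbf x_o=0$ and $\pi_0$ is one of the three models of Tit et al.: uniform on $[-1,1]^n$, uniform on the Euclidean unit ball, or standard Gaussian. We write $\mathcal V$ for its support. A procedure should have two properties:

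- Completeness: it certifies with probability one when $p=0$.
- Level $\alpha$: it certifies with probability at most $\alpha$ when $p>p_c$.

**Polynomial networks** An unrestricted network can hide its failures in a thin slab, which takes on the order of $1/p_c$ calls to find. Any polylogarithmic guarantee therefore needs an assumption. We say that a network has *degree $d$* if its logits are polynomials of degree at most $d$. Examples are linear classifiers, quadratic response surfaces, and networks with square activations [Gilad-Bachrach et al., 2016]. The coefficients and the number of classes are arbitrary.

**This work** shows that the optimal exponent of $\log 1/p_c$ equals the degree, for both uniform models and for Gaussian noise in even degree. The proof has two parts. First, accurately testing membership in a symmetric convex body takes a number of linear measurements proportional to the dimension. Second, a Monte Carlo sample of size $p_c^{-1-o(1)}$ can be placed in a subspace of dimension $(\log 1/p_c)^{1+o(1)}$ and still detect any given event of probability $p_c$.

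## 2 Related work

**Statistical assessment** Crude Monte Carlo has level $\alpha$ for every network, at a cost of order $1/p_c$ [Baluta et al., 2021]. Splitting methods [Guyader et al., 2011, Webb et al., 2019, Tit et al., 2021] are much cheaper when their Markov chains mix. Breitung [2019] gives scores that mislead them, and Srivastava [2026] proves lower bounds from hidden triggers. Neither determines the cost for polynomial networks.

**Quadratic lower bounds** Braverman et al. [2020] bound the number of matrix-vector products needed to estimate a smallest eigenvalue. This essentially contains our case of degree two with gradients. Needell et al. [2022] study tests of positive semidefiniteness. Dorn et al. [2026] prove lower bounds for quadratic minimization from exact values. Like them, we use the fact that adaptive measurements restrict the prior to an affine slice. These works rely on matrix structure, whereas our argument covers every degree.

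**Convex geometry** Our volume comparison is an adaptive version of the argument behind the subspace concentration inequality for symmetric convex bodies [Henk et al., 2005, Böröczky et al., 2013].

**Random subspaces** Random restrictions are used in global optimization [Cartis et al., 2021] and for polynomials on Gaussian space [Ghazi et al., 2018]. Klartag and Regev [2011] use hypercontractivity to show that random subspaces sample small sets. Proposition 1 below is a computation of that kind. On its own, it gives only the exponent $2d$.

For Gaussian vectors, hitting probabilities can also be compared with those of half-spaces [Neeman, 2014]. That does not help for the $\ell_\infty$ ball, because its usual Gaussian parametrization does not preserve polynomials. Our construction borrows from two-level hashing [Fredman et al., 1984] and iterated random restrictions [Ajtai and Wigderson, 1985].

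## 3 The cost of corruption robustness assessment

Sect. 3.1 states the main result. Sect. 3.2 proves a lower bound for testing norms, which Sect. 3.3 applies to networks.

### 3.1 Main result

A *call* returns $f(\mathbf x)$ exactly at any chosen $\mathbf x\in\mathbb R^n$. A *gradient call* also returns the Jacobian. Procedures know $n$, $d$, $c_o$ and $\pi_0$. They may be randomized and adaptive, with Borel decision rules. Their cost is the worst-case number of calls, and their guarantees are required only on networks of degree $d$. Throughout,

$$L:=\log(1/p_c).$$

**Theorem 1.** *There are absolute constants $C$ and $L_0$ such that the following holds in each of the three noise models, for $L\ge L_0$, $d\ge1$ and $0<\alpha\le1/3$.*

*(a) Lower bound. Assume $L\ge30d^2\log L$. In the Gaussian model, assume also that $d$ is even. In dimension $n_0:=\lfloor L/(5d\log L)\rfloor$, consider any procedure of level $\alpha$ that certifies with probability at least $2/3$ when $p=0$. Even for two classes, it needs at least*

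$$\frac1{172}\left(\frac{L}{6d^2\log L}\right)^d\tag{1}$$

*calls, or at least $1/L$ times as many gradient calls. For the $\ell_\infty$ ball, and for the other two models when $d$ is even, the same holds in every dimension $n\ge n_0$.*

*(b) Upper bound. In every dimension, Alg. 1 is complete and has level $\alpha$. It makes at most*

$$\lceil56\log(1/\alpha)\rceil\,\big(CL\log^4L\big)^d\tag{2}$$

*calls, all chosen in advance. With gradient calls, the exponent in (2) becomes $d-1$. For fixed $\alpha$ and $p_c\to0$, it refuses to certify with probability at most $p\cdot p_c^{-1-o(1)}$, uniformly over networks and dimensions.*

For fixed $d$ and $\alpha$, both (1) and (2) equal $L^{d+o(1)}$. The last statement of (b) shows that this is also the cost of testing $p>p_c$ against $p\le p_c^{1+\eta}$, for any fixed $\eta>0$, under the assumptions of (a).

### 3.2 Testing a norm with linear measurements

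**Theorem 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^D$, with $D\ge3$, and let $\delta=D^{-3}$. Consider an adaptive randomized procedure making at most $Q$ exact linear measurements of an unknown vector $\mathbf a$. Suppose it accepts with probability at least $1-\beta$ when $\|\mathbf a\|\le1$, and with probability at most $\alpha$ when $\|\mathbf a\|\ge1+\delta$.*

*(i) If $\beta=0$, then $Q\ge(1-\alpha)D-3$.*

*(ii) If $\alpha,\beta\le1/10$, then $Q>D/2$.*

Bound (i) is sharp up to the additive constant. For the maximum norm, it suffices to read $\lceil(1-\alpha)D\rceil$ distinct random coordinates.

*Proof.* We may assume $Q<D$. Let $K$ be the unit ball, and fix the random seed. By Gram–Schmidt and padding, the procedure measures along exactly $Q$ orthonormal vectors, each determined by the earlier answers. The inputs that produce the answers $\mathbf y\in\mathbb R^Q$ form an affine subspace $H_{\mathbf y}$ of dimension $D-Q$. Applying Fubini's theorem once per measurement gives, for every Borel set $W$,

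$$\operatorname{vol}(W)=\int_{\mathbb R^Q}\operatorname{vol}_{D-Q}(W\cap H_{\mathbf y})\,d\mathbf y.\tag{3}$$

Write $H_{\mathbf y}=\mathbf z+U$ with $U$ a linear subspace, and set $K_u:=(K-u\mathbf z)\cap U$. Symmetry gives $K_{-1}=-K_1$. For $0\le u\le1$, convexity gives

$$K_u\supseteq\tfrac{1+u}2K_1+\tfrac{1-u}2K_{-1}.$$

The Brunn–Minkowski inequality then shows that $K_u$ has at least the volume of $K_1$. For $s>0$, the section $(1+s)K\cap H_{\mathbf y}$ is a translate of $(1+s)K_{1/(1+s)}$. Hence

$$\operatorname{vol}_{D-Q}\big((1+s)K\cap H_{\mathbf y}\big)\ge(1+s)^{D-Q}\operatorname{vol}_{D-Q}(K\cap H_{\mathbf y}).$$

Integrate over the accepted answers $\mathbf y$ using (3), and then average over the seed. Writing $P(\mathbf a)$ for the acceptance probability, we get

$$\int_{(1+s)K}P\ \ge\ (1+s)^{D-Q}\int_KP.$$

We have $P\ge1-\beta$ on $K$, and $P\le\alpha$ outside $(1+\delta)K$. Dividing by $\operatorname{vol}(K)$ yields

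$$(1-\beta)(1+s)^{D-Q}\le(1+\delta)^D+\alpha\big((1+s)^D-1\big).\tag{4}$$

For (i), take $s=D^{-2}$. The left side of (4) is at least $1+(D-Q)s$. Since $e^x\le1+x+x^2$ on $[0,1]$, the right side is at most $1+2s+\alpha(D+1)s$. Thus $D-Q\le\alpha D+3$.

For (ii), take $s=1/D$ and suppose $Q\le D/2$. The left side is at least $0.9\times1.5=1.35$. The right side is at most $e^{1/9}+(e-1)/10<1.3$, a contradiction. $\square$

### 3.3 Robustness assessment as a norm test

*Proof of Theorem 1(a).* Put $n=n_0$. The assumption on $L$ gives

$$n\ge6d,\qquad n\ge\frac L{6d\log L},\qquad n+1\le L.$$

*Step 1: a symmetric family.* For $I_0\subseteq\{1,\dots,n\}$, let $\mathcal F$ be the span of the monomials $\prod_{i\in S}x_i$ with $|S|=d$ and $|S\cap I_0|$ odd. A uniformly random $I_0$ retains each $S$ with probability $1/2$. We can therefore fix $I_0$ so that $D:=\dim\mathcal F$ satisfies

$$3\le\tfrac12(n/d)^d\le\tfrac12\tbinom nd\le D\le n^d.\tag{5}$$

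Let $V$ be the unit $\ell_\infty$ or $\ell_2$ ball of $\mathbb R^n$, and give $\mathcal F$ the norm $\|g\|:=\max_V|g|$. Negating the coordinates in $I_0$ preserves $V$ and turns $g$ into $-g$. Hence $\|g\|=\max_Vg$.

*Step 2: a small excess creates enough failures.* Let $\delta=D^{-3}$ and suppose $\|g\|\ge1+\delta$. Let $\mathbf x^\star$ maximize $g$ on $V$.

By A. A. Markov's inequality, a polynomial of degree at most $d$ with modulus at most $\|g\|$ on $[0,1]$ has derivative of modulus at most $2d^2\|g\|$ there. Apply this on each segment from $\mathbf x^\star$ to a point of $V$. With $\tau:=\delta/(8d^2)$, we obtain

$$g\ge(1+\delta)(1-\delta/4)\ge1+\delta/2\quad\text{on }W:=(1-\tau)\mathbf x^\star+\tau V\subseteq V.\tag{6}$$

Since $8d^2\le n^{2d}$, (5) gives $\tau\ge n^{-5d}$. Therefore

$$\operatorname{vol}(W)/\operatorname{vol}(V)=\tau^n\ge e^{-5dn\log n}>p_c.\tag{7}$$

*Step 3: the networks.* For uniform noise on $V$, take the logits $(0,h)$ with $h=g-1$. Then $h(0)<0$, and

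$$\|g\|\le1\ \Rightarrow\ p=0,\qquad\|g\|\ge1+\delta\ \Rightarrow\ p>p_c.\tag{8}$$

For the $\ell_\infty$ ball, adding unused input coordinates preserves (8).

Now let $d$ be even, with Gaussian or uniform $\ell_2$ noise in any dimension at least $n$. Let $\mathbf x$ denote the first $n$ input coordinates, and let $V$ be the Euclidean ball. For a constant $\kappa>0$, take

$$h(\mathbf x)=g(\mathbf x)-\|\mathbf x\|_2^d-\kappa.$$

If $\|g\|\le1$, homogeneity gives $h<0$ everywhere. If $\|g\|\ge1+\delta$, then (6) gives $h\ge\frac\delta2\|\mathbf x\|_2^d-\kappa$ on the cone generated by $W$. The direction of $\mathbf x$ is uniform and independent of its length, so

$$p\ge\tau^n\,\pi_0\big(\tfrac\delta2\|\mathbf x\|_2^d>\kappa\big).$$

By (7), this exceeds $p_c$ for a small enough $\kappa$ that does not depend on $g$. Thus (8) holds again.

*Step 4: counting calls.* A call is one linear measurement of the coefficients of $g$. A gradient call amounts to at most $n+1\le L$ such measurements. By Hoeffding's inequality, a majority vote over 43 independent runs reduces both error probabilities from $1/3$ to at most $e^{-43/18}<1/10$.

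By (8) and Theorem 2(ii), one run needs more than $D/86$ measurements. Together with (5), this proves (1) and the bound for gradient calls. $\square$

## 4 Sampling procedures

The upper bound comes from a correlated Monte Carlo sample that lies in a small subspace. The next theorem concerns arbitrary events and does not involve polynomials.

**Theorem 3.** *There are absolute constants $C_1$ and $L_0$ with the following property. In each of the three noise models, for every $n$ and every $L\ge L_0$, one can draw points $\mathbf X_1,\dots,\mathbf X_m$ such that:*

1. *each $\mathbf X_i$ has law $\pi_0$, and $\log m\le L+C_1L\log\log L/\log L$;*
2. *their linear span has dimension at most $C_1L\log^4L$;*
3. *for each Borel set $A$ with $\pi_0(A)\ge e^{-L}$, some $\mathbf X_i$ lies in $A$ with probability at least $1/56$.*

### 4.1 Reduction to a Boolean cube

Let $\mu$ be either the uniform measure on $\{\pm1\}^I$, with $I$ at most countable, or the standard Gaussian measure on $\mathbb R^I$, with $I$ finite. A pair $(\mathbf Z,\mathbf Z')$ with marginals $\mu$ is *$\rho$-correlated* if the pairs $(Z_i,Z_i')$ are independent and each has correlation $\rho$. In the Gaussian case, they are also required to be jointly Gaussian.

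The hypercontractive inequalities of Bonami and Nelson state that $\mathbb E\,\psi(\mathbf Z)\psi(\mathbf Z')\le\|\psi\|_{L^{1+|\rho|}(\mu)}^2$ [O'Donnell, 2014, Chapters 10–11]. Countable products follow from finite ones by martingale convergence. If $0\le\psi\le1$ and $\mu(\psi)\ge e^{-\ell}$, this gives

$$\mathbb E\,\psi(\mathbf Z)\psi(\mathbf Z')\le\mu(\psi)^{2/(1+|\rho|)}\le\mu(\psi)^2e^{2\ell|\rho|}.\tag{9}$$

A *random embedding of width $B$* is the following linear map $M:\mathbb R^B\to\mathbb R^I$.

- Boolean case: $(M\mathbf y)_i=\sigma_iy_{b(i)}$, where the signs $\sigma_i$ and the indices $b(i)\in\{1,\dots,B\}$ are uniform and independent.
- Gaussian case: $M$ has independent $\mathcal N(0,1/B)$ entries.

For fixed $\mathbf y,\mathbf y'\in\{\pm1\}^B$, the pair $(M\mathbf y,M\mathbf y')$ is $\rho$-correlated with $\rho=\langle\mathbf y,\mathbf y'\rangle/B$.

**Proposition 1.** *Let $\psi$ be Borel, with $0\le\psi\le1$ and $\mu(\psi)\ge e^{-\ell}$. If $B\ge4\ell^2$, then with probability at least $1/14$,*

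$$Z:=2^{-B}\sum_{\mathbf y\in\{\pm1\}^B}\psi(M\mathbf y)\ge\mu(\psi)/2.$$

*Proof.* We have $\mathbb EZ=\mu(\psi)$. For independent uniform $\mathbf y,\mathbf y'$, the correlation $\rho$ is an average of $B$ independent signs. By (9),

$$\mathbb EZ^2/\mu(\psi)^2\le\mathbb Ee^{2\ell|\rho|}\le2\cosh(2\ell/B)^B\le2e^{2\ell^2/B}\le2\sqrt e.$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/2)\ge1/(8\sqrt e)>1/14$. $\square$

One embedding thus reduces the dimension to $O(L^2)$. The next result saves almost a factor $L$ more, by embedding small blocks of coordinates separately.

**Proposition 2.** *Let $L$ exceed an absolute constant, and let $B=\lceil4L^2\rceil$. There is a random probability measure $\nu$ on $\{\pm1\}^B$ whose support spans $O(L\log^4L)$ dimensions. For each $A\subseteq\{\pm1\}^B$ of density at least $e^{-L}/2$, it satisfies*

$$\mathbb P\big(\nu(A)\ge e^{-L-\Delta}\big)\ge1/2,$$

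*where $\Delta=O(L\log\log L/\log L)$ depends only on $L$.*

The proof is in Appendix A.

### 4.2 Transformations that preserve small subspaces

We represent each noise model as the image of a latent measure $\mu$ under a map $T$.

- Gaussian noise: $T$ is the identity.
- Uniform $\ell_2$ noise: $\mu$ is Gaussian on $\mathbb R^{n+2}$ and $T(\mathbf z)=\mathbf z_{1:n}/\|\mathbf z\|_2$, as in Tit et al. [2021].
- Uniform $\ell_\infty$ noise: $\mu$ is Boolean, and $T(\mathbf z)_i=\sum_{j\ge1}2^{-j}z_{ij}$ for $1\le i\le n$.

In each case, $T(\mathbf z)$ is a scalar multiple of a linear function of $\mathbf z$. Applying $T$ to a set of points therefore does not increase the dimension of its span.

*Proof of Theorem 3.* Draw an embedding $M$ of width $B=\lceil4L^2\rceil$ and, independently, the measure $\nu$ of Proposition 2. Draw $m=\lceil e^{L+\Delta}\rceil$ points $\mathbf Y_i$ independently from $\nu$, and put $\mathbf X_i=T(M\mathbf Y_i)$.

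For every fixed sign vector $\mathbf y$, the vector $M\mathbf y$ has law $\mu$. Since $\mathbf Y_i$ is independent of $M$, item 1 follows. Item 2 follows from Proposition 2.

For item 3, apply Proposition 1 to $\psi=\mathbb 1_A\circ T$. With probability at least $1/14$, the set $A'=\{\mathbf y:T(M\mathbf y)\in A\}$ has density at least $e^{-L}/2$. Given this, $\nu(A')\ge1/m$ with probability at least $1/2$. Given both events, some $\mathbf Y_i$ lies in $A'$ with probability at least $1-1/e>1/2$. $\square$

### 4.3 Certification by interpolation

---
**Algorithm 1** Robustness assessment with one batch of calls

**Require:** degree $d$, critical probability $p_c$, level $\alpha$

1. Set $r\leftarrow\lceil56\log(1/\alpha)\rceil$.
2. Draw $r$ independent samples as in Theorem 3. Let $E_1,\dots,E_r$ be their spans.
3. Call $f$ on an interpolation grid in each $E_j$.
4. Recover $f$ on each $E_j$, and compute $h$ at all sampled points without further calls.
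5. Certify if and only if none of these scores is positive.
---

*Proof of Theorem 1(b).* Let $\mathbf e_1,\dots,\mathbf e_k$ be a basis of one span. A polynomial of degree at most $d$ on that span is determined by its values at the points $\sum_ji_j\mathbf e_j$, where the $i_j$ are nonnegative integers with sum at most $d$. This grid has $\binom{k+d}d\le(k+1)^d$ points, which gives (2).

With gradient calls, use the grid for degree $d-1$. It determines all partial derivatives of the restricted logits, and one value fixes the constant terms.

Each of the $rm$ sampled points has law $\pi_0$. The algorithm therefore refuses with probability at most $rmp$. This proves completeness and the stated bound on refusals. If $p>p_c$, it certifies with probability at most $(1-1/56)^r\le\alpha$. $\square$

## 5 Comparison with the Last Particle test

### 5.1 Arbitrary kernels

For fixed $\alpha$, the test with $N$ particles and $t$ calls per iteration makes $O(NtL)$ calls. Fix $d$, and take a setting covered by Theorem 1(a). Whatever Markov kernel on $\mathcal V$ is used, level $\alpha$ on all networks of degree $d$ forces

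$$Nt\ge L^{d-1-o(1)}.$$

Kernels that use gradient calls still need $Nt\ge L^{d-2-o(1)}$. So $N$ and $t$ cannot both stay bounded for quadratic networks, or for cubic networks when gradients are available.

### 5.2 The Gaussian kernel

With its published proposal $\mathbf z\mapsto(\mathbf z+s\mathbf z')/\sqrt{1+s^2}$, where $\mathbf z'$ is a fresh Gaussian vector, the test can be exponentially more expensive than Alg. 1. The following example is of the type studied by Breitung [2019].

**Proposition 3.** *Let $p_c\le1/8$, and let $\pi_0$ be uniform on $[-1,1]^2$, parametrized by $x_i=2\Phi(z_i)-1$. Consider the logits*

$$f_0=0,\qquad f_1=x_1-2,\qquad f_2=\frac{3(x_2-1+4p_c)}{4p_c}.$$

*Then $p=2p_c$. Yet a Last Particle run with this proposal and at most $Q$ calls certifies with probability at least $1-4p_cQ$. This holds for all $N$ and $t$, and for every rule that tunes $s$ from past scores.*

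*Proof.* Failure means $x_2>1-4p_c$, so $p=2p_c$. Run the algorithm first with the score $f_1$. This score is negative on the square, so the run certifies.

Its decisions depend only on the first latent coordinates and on auxiliary randomness. Conditionally on these, the second latent coordinate of each evaluated point is standard Gaussian. Hence, with probability at least $1-4p_cQ$, all evaluated points satisfy $x_2\le1-8p_c$. At such points $f_2\le-3\le f_1$, so the run with the true score $h$ is identical. $\square$

## 6 Conclusion

For polynomial networks under uniform noise, and under Gaussian noise in even degree, the degree is the optimal exponent of $\log 1/p_c$. Gradients save exactly one power. Adaptivity saves none, so the sequential structure of splitting is not needed to reach the optimal exponent.

There are three limitations. 1) The bounds differ by powers of $\log\log 1/p_c$. 2) For odd $d$, we do not prove the exponent $d$ under Gaussian noise, and for the $\ell_2$ ball we prove the lower bound only in dimension $n_0$. 3) Alg. 1 uses exact arithmetic and evaluates its interpolants at $p_c^{-1-o(1)}$ points. It establishes the number of calls but is not a practical certifier.

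## Broader Impact

A certificate obtained with fewer calls than (1) must depend on more than the degree of the network, in the settings of Theorem 1(a). Reporting these additional assumptions alongside $p_c$ and $\alpha$ would help users judge what has been certified.

## A Proof of Proposition 2

*Step 0: parameters.* Set

$$J=\lceil L/\log L\rceil,\qquad q=\frac{\log(6B)}J,\qquad R=\lceil14\log(24J)\rceil,$$

$$\Gamma=24Je^{6qL},\qquad\ell=\log(2\Gamma),\qquad B'=\lceil4\ell^2\rceil,\qquad\Delta=J\log(8R)+\log2.$$

Then $R=O(\log L)$, $\ell=O(\log^2L)$, $B'=O(\log^4L)$ and $\Delta=O(L\log\log L/\log L)$. For large enough $L$, we have $q\le1$ and

$$e^{-L-\Delta}\ge4e^{-3L}.\tag{10}$$

*Step 1: construction.* Form disjoint blocks $I_1,\dots,I_J\subseteq\{1,\dots,B\}$ in order. At stage $j$, each unassigned coordinate joins $I_j$ independently with probability $q$.

For each block, draw $R$ independent Boolean embeddings $M_{j,1},\dots,M_{j,R}:\mathbb R^{B'}\to\mathbb R^{I_j}$. With these maps fixed, let $\nu_j$ be the law of $M_{j,i}\mathbf y$, for independent uniform $i\in\{1,\dots,R\}$ and $\mathbf y\in\{\pm1\}^{B'}$.

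Define $\nu=\nu_1\otimes\dots\otimes\nu_J$, with any unassigned coordinates set to $+1$. Its support spans at most $JRB'+1=O(L\log^4L)$ dimensions. Some coordinate remains unassigned with probability at most $Be^{-qJ}=1/6$.

Let $Z_j$ be the measure of $A$ when the first $j$ blocks have law $\nu_1\otimes\dots\otimes\nu_j$ and all other coordinates are independent uniform signs. Then $Z_0\ge e^{-L}/2$, and $Z_J=\nu(A)$ if every coordinate is assigned.

*Step 2: one prefix.* Condition on the blocks and embeddings before stage $j$. A *prefix* $\mathbf z$ is an assignment of signs to the first $j-1$ blocks. Let $a(\mathbf z)$ be the density of the section of $A$ at $\mathbf z$. For $\mathbf w\in\{\pm1\}^{I_j}$, let $\varphi_{\mathbf z}(\mathbf w)$ be the density of the section at $(\mathbf z,\mathbf w)$. For uniform $\mathbf w$, we have $\mathbb E_{\mathbf w}\varphi_{\mathbf z}=a(\mathbf z)$, whatever the block $I_j$.

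Fix a prefix with $a:=a(\mathbf z)\ge e^{-3L}$. Draw two uniform completions of $\mathbf z$ that agree on $I_j$ and are independent elsewhere. After averaging over $I_j$, they form a $q$-correlated pair. Inequality (9) therefore gives

$$\mathbb E_{I_j}\mathbb E_{\mathbf w}\varphi_{\mathbf z}^2\le a^2e^{6qL}.$$

By Markov's inequality, $\mathbb E_{\mathbf w}\varphi_{\mathbf z}^2\le\Gamma a^2$ except with probability at most $1/(24J)$.

Fix a block for which this bound holds. The inequality $(u-c)_+\le u^2/(4c)$ gives

$$\mathbb E_{\mathbf w}\min(\varphi_{\mathbf z},\Gamma a)\ge a-a/4\ge a/2.$$

Thus $\psi:=\min\big(\varphi_{\mathbf z}/(\Gamma a),1\big)$ has mean at least $1/(2\Gamma)=e^{-\ell}$. By Proposition 1, each embedding gives $\psi$ an average of at least $1/(4\Gamma)$ with probability at least $1/14$. In that case, it gives $\varphi_{\mathbf z}$ an average of at least $a/4$.

All $R$ embeddings fail with probability at most $e^{-R/14}\le1/(24J)$. Consequently,

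$$\mathbb P\Big(\nu_j(\varphi_{\mathbf z})<\frac{a(\mathbf z)}{4R}\Big)\le\frac1{12J}\qquad\text{whenever }a(\mathbf z)\ge e^{-3L}.\tag{11}$$

*Step 3: averaging over prefixes.* For $\mathbf z\sim\nu_1\otimes\dots\otimes\nu_{j-1}$, we have

$$Z_{j-1}=\mathbb E_{\mathbf z}\,a(\mathbf z),\qquad Z_j=\mathbb E_{\mathbf z}\,\nu_j(\varphi_{\mathbf z}).$$

Suppose $Z_{j-1}\ge4e^{-3L}$. Prefixes with $a(\mathbf z)<e^{-3L}$ then contribute at most a quarter of $Z_{j-1}$.

Among the other prefixes, those for which the event in (11) occurs contribute at most $Z_{j-1}/(12J)$ in expectation. They contribute more than a quarter of $Z_{j-1}$ with probability at most $1/(3J)$.

Otherwise, the remaining prefixes contribute at least half of $Z_{j-1}$. So, with conditional probability at least $1-1/(3J)$,

$$Z_j\ge\frac{Z_{j-1}}{8R}.\tag{12}$$

*Step 4: conclusion by induction.* If (12) held at all earlier stages, then $Z_{j-1}\ge e^{-L-\Delta}$. By (10), Step 3 applies at stage $j$. Hence (12) holds at all $J$ stages with probability at least $2/3$.

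With probability at least $2/3-1/6=1/2$, every coordinate is also assigned. On that event,

$$\nu(A)=Z_J\ge\tfrac12e^{-L}(8R)^{-J}=e^{-L-\Delta}.\qquad\square$$
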